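# Which Regularizers Give Near-Optimal Regret in General Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which instances of Optimistic Follow-the-Regularized-Leader, run with a fixed step size, have polylogarithmic individual regret in general-sum games. The answer depends only on the smoothness of the *choice map*, which sends cumulative payoffs to a mixed strategy. For every bounded strongly convex regularizer, the regret is $\mathrm{poly}(m,\log T)$ in all $m$-player games **if and only if** the choice map is Gevrey smooth, with an explicit growth condition at infinity. Likewise, regret $T^{o(1)}$ for every fixed $m$ corresponds exactly to infinite differentiability. So the high-order smoothness that Daskalakis, Fishelson and Golowich used to analyze Optimistic Hedge is both necessary and sufficient. As consequences, Tsallis entropies and Gaussian perturbations give polylogarithmic regret, uniform and exponential perturbations do not, and the $O(T^{1/4})$ bound of Syrgkanis et al. for the whole family is tight up to a factor $\log T$.

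## 1 Introduction

If every player of a repeated game has regret at most $R$ after $T$ rounds, the average distribution of play is an $R/T$-approximate coarse correlated equilibrium. Algorithms with $R=O(\sqrt T)$ go back to Hannan [Han57]. For that guarantee the choice of algorithm matters little. Any bounded strongly convex regularizer works, as does perturbing the leader with any of the usual noise distributions [KV05, ALST14].

The first faster rate for general-sum games was equally broad. Syrgkanis et al. [SALS15] showed that Optimistic Follow-the-Regularized-Leader (FTRL) [RS13] gives each player regret $O(T^{1/4})$ with any such regularizer. Later improvements for this algorithm singled out the entropy regularizer, that is, Optimistic Hedge. Chen and Peng [CP20] obtained $O(T^{1/6})$ for two players, and Daskalakis, Fishelson and Golowich [DFG21] obtained $O(\log^4T)$ for any number.

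The proof in [DFG21] relies on high-order Taylor coefficients of the softmax function. This could be an artifact, since the algorithm predicts only one step ahead and its regret bound involves only variances. We therefore ask: *which regularizers share the fast rate of Optimistic Hedge, and does the hundredth derivative of the update rule really affect the regret?* We show that derivatives of every order matter, and that they alone decide whether the fast rate holds.

**Theorem 1.1** (Abbreviated version of Theorem 3.1). *Suppose all players use Optimistic FTRL with the same bounded strongly convex regularizer and an optimally tuned fixed step size. The worst-case individual regret in $m$-player games is $\mathrm{poly}(m,\log T)$ if and only if the choice map $Q$ is infinitely differentiable and, for some $C$ and $\sigma$,*
$$\|Q^{(r)}(z)\|\le\big(C(r+\log(1+\|z\|))\big)^{\sigma r}\qquad\text{for all } r\ge1 \text{ and all } z.$$

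The "only if" direction is an inverse theorem: it recovers derivatives of the update rule from a regret guarantee in finite games. Table 1 lists some consequences.

**Table 1.** Individual regret of fixed-step Optimistic FTRL. Factors depending on the regularizer and polynomial factors in $m$ are omitted.

| Choice map | Best earlier bound we know | This paper |
|---|---|---|
| Any Lipschitz map | $O(T^{1/4})$ [SALS15] | tight up to $\log T$ |
| $k$ bounded derivatives, stable | $O(T^{1/4})$ | $O(T^{1/(2k+2)})$, tight up to $\log T$ |
| Uniform or exponential perturbation | $O(T^{1/4})$ | not $T^{o(1)}$ |
| Gaussian perturbation | $O(T^{1/4})$ | $O(\log^{11}T)$ |
| Tsallis entropy | $O(T^{1/4})$ | $O(\log T)$ |
| Softmax | $O(\log T)$ [Ha26a] | $O(\log T)$, recovered |

### 1.1 Related work

For Optimistic Hedge with $n$ actions, Ha improved the bound of [DFG21] to $O(\sqrt m\log n\log T)$ [Ha26a] and to a non-explicit constant $C(m,n)$ [Ha26b]. Dagan, Eisen, Erez and Koren [DEEK26] showed that this constant is $O(n\log n)$ for two players and exponentially large for three or more. These papers are the closest to ours, and all of them concern the softmax.

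We borrow three ideas from this line of work. The finite-difference chain rule and its inductive use come from [DFG21, Ha26a]. Approximating the trajectory by polynomials on short windows comes from [DEEK26]. So does the use of an observing player who is hurt by rapidly oscillating payoffs. Our lower bound also makes learners simulate a prescribed vector field, as [AFP21] did for replicator dynamics.

Modified algorithms achieve logarithmic regret [FAL+22, SPF25] and constant regret [LFO26, ALM26, SP26, HL26], through lifting, adaptive step sizes or other forms of optimism. In particular, [SPF25] covers a range of regularizers by controlling the step size. Our lower bounds do not apply to those algorithms.

## 2 Preliminaries

**Notation.** Fix the number of actions $n\ge2$ and a horizon $T\ge3$. Logarithms are natural, $\|\cdot\|$ is the $\ell_\infty$ norm, and $e_j$ is the $j$th basis vector. For a sequence, $(\mathrm DX)^t=X^{t+1}-X^t$. For a function, $\Delta_vf(a)=f(a+v)-f(a)$. For a sequence with $X^{-1}=X^0=0$, its *extrapolation* is $\hat X^t=2X^{t-1}-X^{t-2}$.

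**Learning in games.** Each of $m$ players has $n$ actions and payoffs in $[-1,1]$. In round $t$, player $i$ chooses a mixed strategy $x_i^t$. She then observes the vector $u_i^t$ of expected payoffs of her actions against the others' mixed strategies. Her regret is
$$\mathrm{Reg}_i=\max_j\sum_{t=1}^Tu_i^t(j)-\sum_{t=1}^T\langle x_i^t,u_i^t\rangle .$$
We drop the index $i$ when discussing one player.

A *signal* is an affine function of the probabilities $x_i(j)$. Its *size* is the sum of the absolute values of its coefficients, including the constant term. A game is *normalized polymatrix* if each coordinate of each player's payoff vector is a signal of size at most 1 in her opponents' probabilities. We set $\Lambda=1$ for such games and $\Lambda=m$ for general games.

**Optimistic FTRL.** A *potential* is a convex differentiable function $\Phi:\mathbb R^n\to\mathbb R$ such that $\Phi(z)-\max_jz(j)$ is bounded and $Q=\nabla\Phi$ is Lipschitz. Then $\langle Q(z),v\rangle\le\max_jv(j)$ for all $v$, so $Q(z)$ is a probability vector. We call $Q$ the *choice map*.

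By convex duality, potentials are the functions $\max_x(\langle x,z\rangle-\psi(x))$, where $\psi$ is a bounded, closed, strongly convex regularizer on the simplex. The maximizer is $Q(z)$. With step size $\eta\in(0,1]$, a player's *score* and strategy are
$$z^t=\eta\sum_{s=1}^tu^s,\qquad x^t=Q(\hat z^t)=Q(z^{t-1}+\eta u^{t-1}),\qquad u^0=0 .$$
Optimistic Hedge is the case $\Phi(z)=\log\sum_je^{z(j)}$. When all players use $\Phi$ and $\eta$, define
$$R(m,T)=\inf_{0<\eta\le1}\ \sup_{m\text{-player games}}\ \max_i\mathrm{Reg}_i .$$
Let $R^\circ_\eta(m,T)$ be the same supremum over normalized polymatrix games at step size $\eta$, and let $R^\circ=\inf_\eta R_\eta^\circ\le R$. These quantities are nondecreasing in $m$.

Positive constants $c,C$ and $O(\cdot)$ may depend on $\Phi$ (hence on $n$) and on $\sigma$. They do not depend on $m,T,\eta$, or on orders of differences and derivatives, unless we say so.

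**Smoothness classes.** Let $\|Q^{(r)}(z)\|$ be the norm of the $r$th derivative as an $r$-linear map from $\ell_\infty$ to $\ell_1$. For $\sigma\ge1$, we call an infinitely differentiable $Q$:

- *uniformly Gevrey of order $\sigma$* if $\|Q^{(r)}(z)\|\le(Cr)^{\sigma r}$ for all $r\ge1$ and $z$;
- *tempered Gevrey of order $\sigma$* if $\|Q^{(r)}(z)\|\le(C(r+\log(1+\|z\|)))^{\sigma r}$ for all $r\ge1$ and $z$;
- *tempered smooth* if $\|Q^{(r)}(z)\|\le C_{r,\epsilon}(1+\|z\|)^\epsilon$ for all $r\ge1$, $\epsilon>0$ and $z$.

Gevrey maps of order 1 are real analytic. A $C^2$ potential is *stable* if there is $c>0$ such that $\nabla^2\Phi(z')\preceq2\nabla^2\Phi(z)$ whenever $\|z-z'\|\le c$.

**Approximation theory.** We use four classical facts. Here $P$ is a polynomial of degree at most $k$, and $\|P\|_I$ is its maximum modulus on an interval $I$.

- *Markov's inequality* [DL93]: $\|P'\|_I\le2k^2\|P\|_I/|I|$.
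- *Interior derivative bound:* $|P^{(r)}|\le(Ck/|I|)^r\|P\|_I$ on the middle half of $I$, with $C$ absolute. This follows from Cauchy's estimate and Bernstein's bound $|P(\xi)|\le e^{k|\xi|}\|P\|_{[-1,1]}$ for $\xi\in\mathbb C$.
- *Whitney's theorem, with Sendov's constant* [Sen87]: if $f$ is continuous on $I$ and $|\Delta_h^Kf(s)|\le\delta$ whenever $s,s+Kh\in I$, then some polynomial of degree less than $K$ is within $6\delta$ of $f$ on $I$.
- *Cybenko's theorem* [Cyb89]: if $f:\mathbb R\to\mathbb R$ is continuous with limits 0 and 1 at $-\infty$ and $+\infty$, then finite sums $\sum_ic_if(\langle\lambda_i,x\rangle+\theta_i)$ are dense in the continuous functions on any compact subset of $\mathbb R^2$.

## 3 Results

Our main theorem applies to every potential.

**Theorem 3.1** (Formal version of Theorem 1.1).

1. *$R(m,T)$ is bounded by a polynomial in $m$ and $\log T$ if and only if $Q$ is tempered Gevrey of some order.*
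2. *$R(m,T)\le T^{o(1)}$ for every fixed $m$ if and only if $Q$ is tempered smooth.*

*Both equivalences also hold with $R^\circ$ in place of $R$.*

The Gevrey order governs the power of the logarithm.

**Theorem 3.2.** *Let $\sigma\ge1$.*

1. *If $Q$ is tempered Gevrey of order $\sigma$, then $R(m,T)=O(m\log^{\sigma+10}T)$ and $R^\circ(m,T)=O(\log^{\sigma+10}T)$.*
2. *If $\Phi$ is stable and $Q$ is uniformly Gevrey of order $\sigma$, both bounds hold with exponent $\sigma$.*
3. *If $R^\circ(\lceil\log T\rceil,T)=O(\log^\sigma T)$, then $Q$ is tempered Gevrey of order $\sigma$.*

In particular, regret $O(\log T)$ in normalized polymatrix games forces $Q$ to be real analytic. We have not optimized the additive 10 in part 1, and we do not determine the exact exponent without the hypotheses of part 2.

With finitely many derivatives the rates are polynomial.

**Theorem 3.3.** *Fix $k\ge1$, and let constants depend on $k$. If $\Phi$ is stable and $Q$ has $k$ bounded continuous derivatives, then $R(m,T)=O(mT^{1/(2k+2)})$. For some such $\Phi$ and some fixed $m$,*
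$$R^\circ(m,T)=\Omega\big(T^{1/(2k+2)}/\log T\big).$$

The case $k=1$ shows that the exponent $1/4$ of [SALS15] cannot be improved for their class of regularizers.

For the examples below, *perturbation by $\xi$* means $\Phi(z)=\mathbb E\max_j(z(j)+\xi(j))$, where the $\xi(j)$ are i.i.d. The mixed strategy is then the law of the perturbed leader.

**Corollary 3.4.**

1. *Shannon entropy and the Tsallis entropies of order $\alpha\in(0,1)$ give $R(m,T)=O(m\log T)$.*
2. *Gaussian perturbation gives $R(m,T)=O(m\log^{11}T)$.*
3. *For uniform or exponential perturbation, there are $m$ and $\gamma>0$ with $R(m,T)\ge T^\gamma$ for infinitely many $T$.*
4. *For each $\sigma>1$ there is a potential for which $\sup_mR^\circ(m,T)$ is $O(\log^\sigma T)$ but is not $O(\log^{\sigma'}T)$ for any $\sigma'<\sigma$.*

## 4 Proof overview

This section states the main lemmas and explains them. Proofs not given here are in the appendices.

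### 4.1 A regret identity

Let $B(a;b)=\Phi(a)-\Phi(b)-\langle Q(b),a-b\rangle$, and put
$$B_+^t=B(z^t;\hat z^t),\qquad B_-^t=B(z^{t-1};\hat z^t).$$
Since $z^t-\hat z^t=\eta(u^t-u^{t-1})$ and $z^{t-1}-\hat z^t=-\eta u^{t-1}$, both terms lie in $[0,C\eta^2]$. They play the roles of the two variances in [DFG21, Lemma 4.1]. We need a two-sided statement.

**Lemma 4.1.** *For any payoff sequence, $\big|\eta\,\mathrm{Reg}-\sum_{t=1}^T(B_+^t-B_-^t)\big|\le C$.*

*Proof.* We have $B_+^t-B_-^t=\Phi(z^t)-\Phi(z^{t-1})-\eta\langle x^t,u^t\rangle$. Summing shows that the quantity inside the absolute value is $\max_jz^T(j)-\Phi(z^T)+\Phi(0)$, which is bounded. ∎

### 4.2 Smoothness implies low regret

We first transfer smoothness from the choice map to the payoff sequence.

**Lemma 4.2.** *Let $A,\sigma\ge1$. Suppose $Q$ is $C^k$ and $\|Q^{(r)}(z)\|\le A^r\,r!^\sigma$ for $1\le r\le k$ and $\|z\|\le T$. Then every player's payoffs satisfy*
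$$\|(\mathrm D^ku)^t\|\le(3\eta\Lambda Ak^\sigma)^k\qquad(k+1\le t\le T-k).$$

Next we must pay for $\sum B_+^t$ with $\sum B_-^t$. These terms are measured in the local seminorms $|v|_y=(v^\top\nabla^2\Phi(y)v)^{1/2}$. Analyses of Hedge use the fact that nearby seminorms are comparable. A general Hessian can be singular and its kernel can rotate, so we need a substitute.

Convexity provides one. If a path is short in the Hessian metric, its whole convex hull is small in every local seminorm based in that hull.

**Lemma 4.3** (Convex hull inequality). *Let $k\ge2$, let $\Phi$ be convex and $C^{k+1}$, and let $\gamma$ be a polygonal path with convex hull $\Omega$. Suppose $|\Phi^{(k+1)}(y)[a-b,\dots,a-b]|\le\epsilon$ for all $y,a,b\in\Omega$. Put*
$$\mathcal L=\int|\gamma'(s)|_{\gamma(s)}\,ds,\qquad d=\max_{y,a,b\in\Omega}|a-b|_y .$$
*Then $d^2\le16k^4(\mathcal Ld+\epsilon)$.*

*Proof.* Let $a_0$ be the start of the path and $f=B(\cdot\,;a_0)$. For $a$ on the path, convexity gives $f(a)\le\langle Q(a)-Q(a_0),a-a_0\rangle$. Writing $Q(a)-Q(a_0)$ as an integral of $\nabla^2\Phi(\gamma)\gamma'$ and applying Cauchy–Schwarz bounds this by $\mathcal Ld$. Since $f$ is convex, $0\le f\le\mathcal Ld$ on all of $\Omega$.

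For $y,a\in\Omega$, let $P$ be the degree-$k$ Taylor polynomial at 0 of $s\mapsto f(y+s(a-y))$. Then $|P|\le\mathcal Ld+\epsilon$ on $[0,1]$. Two applications of Markov's inequality give
$$|a-y|_y^2=P''(0)\le4k^4(\mathcal Ld+\epsilon).$$
Finally, $|a-b|_y\le|a-y|_y+|b-y|_y$. ∎

On a window of $W$ rounds, the terms $B_-^t$ control the length of the score path. Lemma 4.3 then controls its diameter $d$. The path is nearly a polynomial of degree $k$, so its second differences are at most about $k^4d/W^2$. These determine the terms $B_+^t$, and taking $W$ of order $k^9$ gives the next lemma.

**Lemma 4.4.** *Let $k\ge2$ and $A\ge1$. Suppose $Q$ is $C^k$ and $\|Q^{(r)}(z)\|\le A^r$ for $1\le r\le k$ and $\|z\|\le T$. Then for a step size depending only on $\Lambda,A,k,T$, every player has regret $O(\Lambda Ak^{10}T^{1/k})$.*

For stable potentials, windows of length $O(k)$ suffice.

**Lemma 4.5.** *Suppose $\Phi$ is stable, the hypothesis of Lemma 4.2 holds, and $\eta\le c/k$. Then every player has regret at most $C/\eta+\eta T(C\eta\Lambda Ak^\sigma)^{2k}$.*

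### 4.3 Low regret implies small finite differences

The converse rests on one inequality, valid for every potential. Let $\mu$ be the density $e^{-|s|}/2$ on $\mathbb R$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm.

**Lemma 4.6.** *There is an integer $m_0$, depending only on $\Phi$, such that the following holds. Let $a,v\in\mathbb R^n$ with $\|v\|\le1$, and let $q(s)$ be any coordinate of $Q(a+sv)$. For all $\eta,h\in(0,1]$ and $K\ge1$,*
$$\|\Delta_h^Kq\|_\mu\le C\,\frac h\eta\,\|\Delta_h^{K-1}q\|_\mu+C\,2^K\sqrt{\mathcal E},$$
*where*
$$\mathcal E=\frac{R_\eta^\circ(K+m_0,T)+1/\eta+(\|a\|+K+\log T)\log T}{\eta T}.$$

So if the regret is small, the differences of $Q$ at scales slightly below $\eta$ decay geometrically in their order.

To prove this we build a game that measures $G=2^{-K}\Delta_h^Kq$. A *clock* of $O(1)$ players moves in a bounded region at speed $\Theta(\eta)$. It drives $K+1$ *probes*, whose scores are spaced $hv$ apart. A signed average of their probabilities is then $G$ evaluated at a moving point. This signal is fed to a *detector*, whose regret grows if consecutive values are weakly correlated. After averaging over the clock's speed, a strong correlation is possible only if $\|\Delta_h^Kq\|_\mu$ is $O(h/\eta)$ times $\|\Delta_h^{K-1}q\|_\mu$.

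Every player in this game uses the same unknown map $Q$, which is only assumed Lipschitz. The argument therefore uses only the clock's boundedness and speed, and never its smoothness or periodicity.

### 4.4 From finite differences to derivatives

The last step is a Bernstein-type inverse theorem, proved by the classical telescoping argument.

**Lemma 4.7.** *Fix $z\in\mathbb R^n$ and $r\ge1$. Let $K_0\le K_1\le\cdots$ be positive integers with $\sup_iK_i\ge4r$. Let $h_i\downarrow0$ be such that $K_ih_i$ is nonincreasing and at most 1. Suppose $\|\Delta_v^{K_i}Q(a)\|\le\delta_i$ whenever $\|a-z\|\le2$ and $\|v\|\le h_i$. Then, on the open unit ball around $z$, the $r$th distributional derivative of $Q$ is bounded by $C^rM_r$, where*
$$M_r=h_0^{-r}+\sum_{i\ge0}\delta_ih_{i+1}^{-r}.$$

We apply it with a different horizon $T$ for each $i$.

## A Proofs for Section 4.2

### A.1 Proof of Lemma 4.2

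We start with a chain rule, which is a local form of [Ha26a, Lemma 5.7]. Suppose $\|F^{(r)}\|\le M_r$ for $1\le r\le j$ on the convex hull of $y^t,\dots,y^{t+j}$. Suppose also that all $i$th differences of these $j+1$ points have norm at most $b_i$. Then
$$\|(\mathrm D^jF(y))^t\|\le\sum_\pi M_{|\pi|}\prod_{S\in\pi}b_{|S|},\tag{1}$$
where $\pi$ ranges over the set partitions of $\{1,\dots,j\}$.

To see this, put $Y(s)=\big(\prod_{i\le j}(1+s_i\mathrm D)\,y\big)^t$ for $s\in[0,1]^j$. The difference on the left of (1) equals $\int_{[0,1]^j}\partial_1\cdots\partial_jF(Y(s))\,ds$. The point $Y(s)$ lies in the convex hull, and $\partial_SY(s)$ is a convex combination of $|S|$th differences. The ordinary chain rule now gives (1).

Let $y^t$ be the profile of all extrapolated scores, with the maximum norm, so that $\|y^t\|\le T$. Player $i$'s payoff vector is $F_i(y^t)$, where $F_i$ composes the game with $Q$. We claim
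$$\|F_i^{(r)}\|\le(\Lambda A)^r\,r!^\sigma .$$
In a general game, the product rule gives at most $m^r$ terms, each of norm at most $A^rr!^\sigma$. In a normalized polymatrix game, the claim follows from the bound on signal sizes.

Put $c_0=1$ and $c_j=(2j-1)!!\le j^j$. We prove by induction on $j\le k$ that, for all players,
$$\|(\mathrm D^ju)^t\|\le(3\eta\Lambda A)^jc_j^\sigma\qquad(j+1\le t\le T-j).$$
The case $j=0$ is immediate. Since $(\mathrm D\hat z)^t=\eta(2u^t-u^{t-1})$, the inductive hypothesis lets us take $b_i=3\eta(3\eta\Lambda A)^{i-1}c_{i-1}^\sigma$ in (1). As $\sigma\ge1$, this gives
$$\|(\mathrm D^ju)^t\|\le(3\eta\Lambda A)^j\Big(\sum_\pi|\pi|!\prod_{S\in\pi}c_{|S|-1}\Big)^\sigma .$$
The inner sum equals $c_j$. Indeed, $g(s)=1-\sqrt{1-2s}$ satisfies $g^{(i)}(0)=c_{i-1}$ and $g'=1/(1-g)$, and we differentiate the last equation $j$ times at 0. ∎

### A.2 Proof of Lemma 4.4

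Let $W=C_0k^9$ for a large absolute integer $C_0$, and set
$$\eta=\frac1{3\Lambda AkWT^{1/k}}.$$
In this proof, $\lesssim$ hides absolute constants independent of $C_0$.

Fix a player and a window $I=\{t_1+1,\dots,t_1+W\}$ with $t_1\ge k+1$ and $t_1+W\le T$. Write $B_\pm=\sum_{t\in I}B_\pm^t$. Consider the polygonal path
$$z^{t_1-1}\to z^{t_1}\to\hat z^{t_1+1}\to z^{t_1+1}\to\cdots\to\hat z^{t_1+W}\to z^{t_1+W},$$
and define $\Omega,\mathcal L,d$ as in Lemma 4.3. The $\ell_\infty$ diameter of $\Omega$ is at most $2\eta W$, and $A^k(2\eta W)^{k+1}\le1/T$. Hence
$$d^2\le16k^4(\mathcal Ld+1/T).\tag{2}$$
Define the seminorm $N(v)=\max_{y\in\Omega}|v|_y$. It satisfies $N(v)\le\sqrt A\,\|v\|$.

*First and second differences.* Lemma 4.2 with $\sigma=1$ bounds the $(k+1)$th differences of $z^{t_1-1},\dots,z^{t_1+W}$ by $\eta W^{-k}/T$. Let $P$ be the vector polynomial of degree at most $k$ that interpolates the first $k+1$ of these points. Newton's formula gives
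$$\|z^t-P(t)\|\le\binom{W+1}{k+1}\frac{\eta}{W^kT}\le\frac{\eta W}T,$$
so $N(z^t-P(t))\le1/T$.

Let $d'$ be the maximum of $N(P(s)-z^{t_1})$ over real $s\in[t_1-1,t_1+W]$. Markov's inequality holds for any seminorm, by applying it to linear functionals. Thus $N(P')\le2k^2d'/W$ and $N(P'')\le4k^4d'/W^2$.

Comparing $s$ with the nearest integer gives $d'\le d+1/T+k^2d'/W$, and so $d'\le2(d+1/T)$. Since $z^t-\hat z^t$ is a second difference of $z$, we obtain
$$N(z^t-z^{t-1})\lesssim\frac{k^2d}W+\frac1T,\qquad N(z^t-\hat z^t)\lesssim\frac{k^4d}{W^2}+\frac1T.\tag{3}$$
The first bound holds for $t\in I\cup\{t_1\}$ and the second for $t\in I$.

*The length of the path.* For $t\in I$, let $v=z^{t-1}-\hat z^t=z^{t-2}-z^{t-1}$. Then
$$B_-^t=\int_0^1(1-s)\,|v|^2_{\hat z^t+sv}\,ds.$$
Split the edge from $\hat z^t$ to $z^{t-1}$ at $s=1-1/W$. By Cauchy–Schwarz on the first part, the edge has length at most $\sqrt{B_-^t\log W}+N(v)/W$. Bounding $N(v)$ and all other edges by (3), we get
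$$\mathcal L\lesssim\sqrt{B_-W\log W}+\frac{k^4d}W+\frac WT.$$

Substitute this into (2). For large $C_0$, the term $k^8d^2/W$ can be absorbed on the left, leaving
$$d^2\lesssim k^8B_-W\log W+\frac{k^8W^2}{T^2}+\frac{k^4}T.$$

*Conclusion.* We have $B_+^t\le N(z^t-\hat z^t)^2/2$. Using (3) and $k^8\le W\le T$,
$$B_+\lesssim\frac{k^8d^2}{W^3}+\frac W{T^2}\lesssim\frac{k^{16}\log W}{W^2}B_-+\frac1T.$$
For large $C_0$, this gives $B_+\le B_-+O(1/T)$.

Disjoint windows cover all but $O(W)$ rounds. The remaining rounds contribute $O(W\eta^2)=O(1)$ to $\sum_tB_+^t$. Lemma 4.1 now gives regret $O(1/\eta)$. ∎

### A.3 Proof of Lemma 4.5

We use a maximally flat low-pass filter [Her71]. Let $J=400k$ and $\varphi(s)=\Pr[\mathrm{Bin}(J,s)<k]$. Then $\varphi$ is a polynomial of degree at most $J$, and $s^k$ divides $1-\varphi(s)$. For $s\in[0,1]$,
$$s\varphi(s)\le sk\,\mathbb E\frac1{1+\mathrm{Bin}(J,s)}\le\frac k{J+1},\qquad1-\varphi(s)\le\binom Jks^k\le(400e\,s)^k.$$

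Let $\mathrm E=1+\mathrm D$ be the shift, and let $\mathrm S=-\mathrm E^{-1}\mathrm D^2/4$. At frequency $\omega$, the operator $\mathrm S$ has Fourier multiplier $s=\sin^2(\omega/2)$, and $\mathrm D$ has a multiplier of modulus $2\sqrt s$. We can therefore write
$$\mathrm D=\mathrm D\varphi(\mathrm S)+\Gamma\,\mathrm D^k .$$
Here $\mathrm D\varphi(\mathrm S)$ and $\Gamma$ are linear combinations of shifts by at most $J+1$. Their multipliers are bounded by $1/10$ and $(400e)^k$, respectively.

Let $I$ be a block of $J$ consecutive rounds whose $(J+1)$-neighborhood $I^+$ lies in $[k+1,T-k]$. The points $z^t,z^{t+1},\hat z^{t+1}$ for $t\in I^+$ are within $O(k\eta)$ of each other. By stability, the squared local seminorms on their convex hull are within a factor 2 of a single one, $|\cdot|^2$.

Restrict the sequences $u$ and $\mathrm D^ku$ to $I^+$. Parseval's identity gives
$$\sum_{t\in I}|(\mathrm Du)^t|^2\le0.02\sum_{t\in I^+}|u^t|^2+C^k\sum_{t\in I^+}|(\mathrm D^ku)^t|^2.$$
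Moreover, $B_+^{t+1}\le\eta^2|(\mathrm Du)^t|^2$ and $B_-^{t+1}\ge\eta^2|u^t|^2/4$.

Sum over disjoint blocks that cover all but $O(k)$ rounds. Each round lies in at most four of the sets $I^+$, so Lemma 4.2 yields
$$\sum_tB_+^t\le0.32\sum_tB_-^t+Ck\eta^2+\eta^2T(C\eta\Lambda Ak^\sigma)^{2k}.$$
Lemma 4.1 completes the proof. ∎

## B Proofs for Section 4.3

Put $p(s)=Q_1(se_1)-1/2$. The function $\Phi(se_1)$ is convex and within a constant of $\max(s,0)$. So $p$ is nondecreasing, with limits $-1/2$ and $1/2$. Let $L\ge1$ be a Lipschitz constant for every coordinate of $Q$.

We specify a game by assigning signals of size at most 1 as payoffs. We allow a signal to involve the player's own strategy. To implement this, add a twin, and let each of the two read the other wherever she would read herself. By induction their trajectories coincide.

A *scalar player* has payoff vectors $u^te_1$. We regard her score $z^t$ as a real number. Then $p(\hat z^t)$ is the value in round $t$ of a signal of size $3/2$.

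All statements in this appendix hold for every $\eta\in(0,1]$.

### B.1 Preliminary lemmas

**Lemma B.1.** *$R_\eta^\circ(m,T)\ge c\min(T,1/\eta)$.*

*Proof.* Give a scalar player the constant payoff $1$ if $p(0)\le0$, and $-1$ otherwise. Her regret in each round is nonnegative. It is at least $1/4$ in the first round and in every round with $L\eta t\le1/4$. ∎

Scores start at zero. The next construction lets us shift them by constants.

**Lemma B.2** (Ramp). *For each $\kappa\in(0,1]$, two players can generate a sequence $\tau^t$ with $\tau^0=0$ such that $(\tau^t-\tau^{t-1})/\eta$ is a signal of size at most $\kappa$, and both $1-\tau^t$ and $1-\hat\tau^{t+1}$ lie in $[0,\exp(-c\kappa\eta t)]$.*

*Proof.* Since $p$ is Lipschitz, nondecreasing and nonconstant, $p'(s_*)>0$ for some $s_*\ne0$. For $s$ between 0 and $s_*$, the quotient $(p(s_*)-p(s))/(s_*-s)$ then lies in $[c,L]$.

Give a scalar player the payoff $\kappa'(p(s_*)-p(\hat z^t))$, where $\kappa'$ is a sufficiently small constant multiple of $\kappa$. Put $\tau^t=z^t/s_*$ and $b^t=1-\tau^t$. Then $b^{-1}=b^0=1$, and
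$$b^t=b^{t-1}-\gamma_t(2b^{t-1}-b^{t-2}),$$
where $\gamma_t$ is $\eta\kappa'$ times the quotient at $s=\hat z^t$.

Suppose inductively that $0<\frac23b^{t-2}\le b^{t-1}\le b^{t-2}\le1$. Then $1-\hat\tau^t=2b^{t-1}-b^{t-2}$ lies in $[b^{t-1}/2,\,b^{t-1}]$. So $\hat z^t$ is between 0 and $s_*$, and $\gamma_t\in[c\eta\kappa',1/3]$. It follows that
$$\tfrac23b^{t-1}\le b^t\le(1-c\eta\kappa'/2)\,b^{t-1}.$$
This continues the induction and gives the claimed decay. ∎

**Lemma B.3** (Clock). *$O(1)$ players can generate a sequence $\zeta^t\in\mathbb R^2$ with $\zeta^0=0$ such that:*

1. *each coordinate of $(\zeta^t-\zeta^{t-1})/\eta$ is a signal of size at most $1/4$;*
2. *$\|\hat\zeta^t\|_1\le0.01$ for all $t$;*
3. *$\|\hat\zeta^t-\hat\zeta^{t-1}\|\ge c\eta$ for all $t\ge C/\eta$.*

*Proof.* In this proof $|\cdot|$ is the Euclidean norm. Let $o=(1,0)$ and $\mathcal A=\{x:1/2\le|x-o|\le3/2\}$. Choose a continuous unit vector field $V$ on $\mathcal A$ that points directly away from $o$ where $|x-o|\le3/4$, and directly toward $o$ where $|x-o|\ge5/4$. In between, it turns through the angle $\pi$.

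By Cybenko's theorem, $V$ is within $1/20$ on $\mathcal A$ of a finite sum
$$\tilde V(x)=c_0+\sum_ic_i\,p(\langle\lambda_i,x\rangle+\theta_i),\qquad c_i\in\mathbb R^2.$$
Take a ramp $\tau$ with a constant $\kappa$ such that $\kappa|\theta_i|\le1/2$ for all $i$. Introduce one scalar player for each $i$. For a small constant $\epsilon$, define
$$v^t=\epsilon\Big(c_0+\sum_ic_i\,p(\hat z_i^t)\Big),\qquad\zeta^t=\zeta^{t-1}+\eta v^t.$$
Give player $i$ the payoff $\langle\lambda_i,v^t\rangle+\theta_i(\tau^t-\tau^{t-1})/\eta$, which has size at most 1 for small $\epsilon$. Her score is then $z_i^t=\langle\lambda_i,\zeta^t\rangle+\theta_i\tau^t$.

It follows that
$$|v^t/\epsilon-\tilde V(\zeta^{t-1})|\le C(\epsilon+|1-\hat\tau^t|).$$
For small $\epsilon$, this is at most $1/20$ for all $t\ge t_1=\lceil C_1/\eta\rceil$, where $C_1$ does not depend on $\epsilon$.

Up to time $t_1$, the point $\zeta^t$ moves by $O(\epsilon)$ and so stays in $\mathcal A$. Afterwards, each step taken from $\mathcal A$ is $\eta\epsilon$ times a vector within $1/10$ of $V(\zeta^{t-1})$. Such a step is shorter than $1/4$. It increases the distance to $o$ when that distance is at most $3/4$, and decreases it when it is at least $5/4$. Hence $\zeta^t$ never leaves $\mathcal A$.

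In particular, $|v^t|\in[0.9\epsilon,1.1\epsilon]$ for $t\ge t_1$. For $t>t_1$ this gives
$$|\hat\zeta^{t+1}-\hat\zeta^t|=\eta|2v^t-v^{t-1}|\ge0.7\epsilon\eta .$$
A small constant multiple of $\zeta$ has all three properties. ∎

**Lemma B.4** (Detector). *There is a constant $c_*>0$ such that the following holds. Let $g^t$ be the values of a signal of size at most 1 in a normalized polymatrix game. One can add $O(1)$ players, without affecting the existing ones, so that one of them has regret at least*
$$c_*\eta\sum_{t=2}^T\Big[0.9(g^t-g^{t-1})^2-1.1(g^{t-1})^2\Big]-C\Big(\frac1\eta+\log T\Big).$$

*Proof.* We first remove the drift from $g$, and then average over the position of the detecting player's score.

*Removing the drift.* Let $\kappa$ be a small constant and $f^t=\kappa g^t/4$. Add a scalar player with score $w^t$ and payoff
$$u^t=f^t-\kappa p^t,\qquad p^t=p(\hat w^t).$$
Choose $S>0$ with $p(S)\ge0.49$ and $p(-S)\le-0.49$. When $|w^{t-1}|\ge S+1$, the payoff $u^t$ has the opposite sign to $w^{t-1}$. So $|w^t|\le S+2$ and $|\hat w^t|\le S+3$ for all $t$.

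We have
$$\Big|\int_{w^{t-1}}^{w^t}p(s)\,ds-\eta p^tu^t\Big|\le L\eta^2|u^t|\big(|u^t|+|u^{t-1}|\big).$$
The integrals telescope to a bounded quantity, so $|\sum p^tu^t|\le C/\eta+2L\sum(u^t)^2$. Since $(f^t)^2\ge(u^t)^2+2\kappa p^tu^t$, small $\kappa$ gives
$$\sum(u^t)^2\le1.01\sum(f^t)^2+C/\eta .$$

Also, $|p^t-p^{t-1}|\le L(2|u^{t-1}|+|u^{t-2}|)$ for $t\ge2$. Using $(a-b)^2\ge0.95a^2-19b^2$, and again taking $\kappa$ small,
$$\sum_{t\ge2}(u^t-u^{t-1})^2\ge0.95\sum_{t\ge2}(f^t-f^{t-1})^2-0.01\sum(u^t)^2.$$
The last two displays imply
$$0.98\sum_{t\ge2}(u^t-u^{t-1})^2-\sum_t(u^t)^2\ge\sum_{t\ge2}\big[0.9(f^t-f^{t-1})^2-1.1(f^{t-1})^2\big]-\frac C\eta.\tag{4}$$

*Averaging over the score.* Let $S'=2S+3$, and take a ramp $\tau$ with parameter $1/(2S')$. For $b\in[-S',S']$, add a scalar player with score $w^t+b\tau^t$. Her payoff is a signal of size at most 1.

In her terms $B_\pm^t$, replace $\tau$ and $\hat\tau$ by 1. During the first $C\eta^{-1}\log T$ rounds, both versions of each term are $O(\eta^2)$. Afterwards they differ by $O(1/T)$. The total change is thus $O(\eta\log T+1)$.

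For real $x,y$,
$$B\big((b+x)e_1;(b+y)e_1\big)=(x-y)^2\int_0^1(1-s)\,p'\big(b+y+s(x-y)\big)\,ds.$$
Let $b$ be uniform on $[-S',S']$. For $|x|\le S+3$,
$$\mathbb E_b\,p'(b+x)=\frac{p(x+S')-p(x-S')}{2S'}\in\Big[\frac{0.98}{2S'},\frac1{2S'}\Big].$$
By Lemma 4.1, her expected regret is at least $\eta/(4S')$ times the left side of (4), minus $C(1/\eta+\log T)$. Some $b$ attains at least this expectation. This proves the lemma with $c_*=\kappa^2/(64S')$. ∎

### B.2 Proof of Lemma 4.6

Let $q(s)=Q_j(a+sv)$, and put
$$\rho=\|a\|+K+\log T,\qquad f=2^{-K}\Delta_h^{K-1}q,\qquad G=\Delta_hf.$$
Since $|G|\le1$, the claim is trivial if $\mathcal E\ge1$. We may therefore assume $\rho\le T$.

*The game.* Fix $s$ with $|s|\le\log T$, and $\lambda\in[-1,1]^2$. Take a clock $\zeta$ and a ramp $\tau$ with parameter $1/(2\rho)$. Add probes $i=0,\dots,K$ with scores
$$z_i^t=\tau^t\big(a+(s+ih)v\big)+\langle\lambda,\zeta^t\rangle v.$$
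Each coordinate of a probe's payoff is a signal of size at most $1/2+1/2$. The signal
$$g^t=2^{-K}\sum_{i=0}^K(-1)^{K-i}\binom Kix_i^t(j)$$
has size 1. Put $\omega^t=\langle\lambda,\hat\zeta^t\rangle$. By Lemma B.2, $|g^t-G(s+\omega^t)|\le1/T$ for all $t\ge C\rho\eta^{-1}\log T$.

Attach a detector to $g$. The resulting game has at most $K+m_0$ players, so Lemma B.4 gives
$$\frac1T\sum_{t=2}^TX^t\le C\mathcal E,\tag{5}$$
where
$$X^t=0.9\,G(s+\omega^t)^2-0.2\,G(s+\omega^{t-1})^2-1.8\,G(s+\omega^t)G(s+\omega^{t-1}).$$

*Averaging.* Draw $s$ from $\mu$, and independently draw $\lambda$ uniformly from $[-1,1]^2$. The clock depends on neither. The $X^t$ are bounded and $\Pr[|s|>\log T]=1/T\le\mathcal E$, so (5) also holds in expectation.

Since $|\omega^t|\le0.01$, translating by $\omega^t$ changes the density $\mu$ by a factor in $[e^{-0.01},e^{0.01}]$. Write $\delta=\omega^t-\omega^{t-1}$. Changing variables gives
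$$\mathbb E_sG(s+\omega^t)^2\ge0.99\|G\|_\mu^2,\qquad\mathbb E_sG(s+\omega^{t-1})^2\le1.02\|G\|_\mu^2,$$
$$\mathbb E_s\,G(s+\omega^t)G(s+\omega^{t-1})\le\langle G,G(\cdot+\delta)\rangle_\mu+0.02\|G\|_\mu^2.$$
Therefore
$$\mathbb EX^t\ge0.6\|G\|_\mu^2-1.8\|G\|_\mu\,\|\mathbb E_\lambda G(\cdot+\delta)\|_\mu.\tag{6}$$

We have $\delta=\lambda_1d_1+\lambda_2d_2$, where $(d_1,d_2)=\hat\zeta^t-\hat\zeta^{t-1}$. For $t\ge C/\eta$, one of these coordinates, say $d_1$, has modulus at least $c\eta$. Since $G=\Delta_hf$,
$$\mathbb E_{\lambda_1}G(x+\lambda_1d_1)=\frac1{2d_1}\int_0^h\big[f(x+d_1+r)-f(x-d_1+r)\big]\,dr.$$
Translations by at most 2 are uniformly bounded on $L^2(\mu)$. Hence $\|\mathbb E_\lambda G(\cdot+\delta)\|_\mu\le C(h/\eta)\|f\|_\mu$, and (6) yields
$$\mathbb EX^t\ge\tfrac12\|G\|_\mu^2-C(h/\eta)^2\|f\|_\mu^2\qquad(t\ge C/\eta).$$

In each earlier round, this inequality fails by at most a constant. These rounds cost $O(1/(\eta T))=O(\mathcal E)$ in (5). We conclude that
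$$\|G\|_\mu^2\le C(h/\eta)^2\|f\|_\mu^2+C\mathcal E.$$
Taking square roots and multiplying by $2^K$ proves the lemma. ∎

## C Proofs for Section 4.4 and the main theorems

### C.1 Proof of Lemma 4.7

Assume $M_r<\infty$. Fix $a$ with $\|a-z\|\le1$ and $v$ with $\|v\|\le1$, and let $q(s)$ be a coordinate of $Q(a+sv)$. The intervals $I_i=[-K_ih_i/2,\,K_ih_i/2]$ are nested. By Whitney's theorem, there are polynomials $P_i$ of degree less than $K_i$ with $|q-P_i|\le6\delta_i$ on $I_i$.

The interior derivative bound gives
$$|P_0^{(r)}|\le(1+6\delta_0)(C/h_0)^r\quad\text{on }\tfrac12I_0,$$
$$|P_{i+1}^{(r)}-P_i^{(r)}|\le6(\delta_i+\delta_{i+1})(C/h_{i+1})^r\quad\text{on }\tfrac12I_{i+1}.$$
Summing, $|P_i^{(r)}|\le C^rM_r$ on $\frac12I_i$. For large $i$, this interval contains $[0,rh_i]$, so
$$h_i^{-r}|\Delta_{h_i}^rq(0)|\le C^rM_r+6\cdot2^r\delta_ih_i^{-r}\le(C')^rM_r.$$

These difference quotients converge, as distributions in $a$, to the corresponding coordinate of $\partial_v^rQ$. So $\partial_v^rQ$ obeys the same bound. Polarization extends it to mixed derivatives at the cost of a factor $r^r/r!\le e^r$. ∎

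### C.2 Completing the proofs of Theorems 3.1 and 3.2

**Upper bounds.** For Theorem 3.2(1), apply Lemma 4.4 with $k=\lceil\log T\rceil$ and $A=(C\log T)^\sigma$.

For Theorem 3.2(2), apply Lemma 4.5 with the same $k$, a constant $A$, and $\eta=c/(\Lambda Ak^\sigma)$.

If $Q$ is tempered smooth, Lemma 4.4 applies with $A=C_{k,\epsilon}T^\epsilon$ for every $k\ge2$ and $\epsilon>0$. This gives $R(m,T)\le mT^{o(1)}$.

**A pointwise estimate.** Suppose $T$ is larger than a suitable constant, $K\le\log T$, and $R^\circ(K+m_0,T)<Y$ for some $Y\in[1,T^{1/4}]$. We claim that, for $\|a\|\le T^{1/4}$ and $\|v\|\le c/Y$,
$$\|\Delta_v^KQ(a)\|\le(CY\|v\|)^{K/2}+C\,2^KT^{-1/10}.\tag{7}$$

Choose $\eta$ with $R_\eta^\circ(K+m_0,T)<Y$. Lemma B.1 gives $1/\eta\le CY$. Thus $\sqrt{\mathcal E}\le CT^{-1/5}$ in Lemma 4.6, at every order up to $K$.

Assume $v\ne0$. Apply that lemma at orders $1,\dots,K$, with direction $v/\|v\|$ and $h=\|v\|$. For small $c$ its factor $Ch/\eta$ is at most 1, so $G=2^{-K}\Delta_h^Kq$ satisfies
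$$\|G\|_\mu\le(CYh)^K+CT^{-1/5}.$$
The function $G$ is $L$-Lipschitz and bounded by 1, so $\|G\|_\mu^2\ge c|G(0)|^3\ge c|G(0)|^4$. This proves (7).

**Theorem 3.2(3).** For each large $K$, use (7) with $T=\lceil e^{20K}\rceil$ and $Y=CK^\sigma$. This is allowed because $K+m_0\le\log T$. We get
$$\|\Delta_v^KQ(a)\|\le Ce^{-K}\qquad\text{for }\|a\|\le e^{5K},\ \|v\|\le cK^{-\sigma}.$$
Given $z$, apply Lemma 4.7 with $K_i=\lceil C+\log(1+\|z\|)\rceil+i$, $h_i=cK_i^{-\sigma}$ and $\delta_i=Ce^{-K_i}$. For every $r$,
$$M_r\le C^r\Big(K_0^{\sigma r}+\sum_{K\ge1}e^{-K}(K+1)^{\sigma r}\Big)\le\big(C(K_0+r)\big)^{\sigma r}.$$
All distributional derivatives of $Q$ are therefore locally bounded. So $Q$ is infinitely differentiable, and the bound says that it is tempered Gevrey of order $\sigma$.

**Theorem 3.1(1).** Sufficiency is Theorem 3.2(1). For necessity, put $m=\lceil\log T\rceil$ in the polynomial bound and apply Theorem 3.2(3).

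**Necessity in Theorem 3.1(2).** Fix $K$. For sufficiently small $h$, use (7) with $T=\lceil h^{-10K}\rceil$ and $Y=h^{-1/2}$. This is allowed because $R^\circ(K+m_0,T)\le T^{o(1)}$. We get
$$\|\Delta_v^KQ(a)\|\le C_Kh^{K/4}\qquad\text{for }\|a\|\le h^{-2K},\ \|v\|\le h.$$
Given $r$ and $\epsilon$, choose $K>\max(4r,r/\epsilon)$. Apply Lemma 4.7 with $K_i=K$ and $h_i=c_K2^{-i}(2+\|z\|)^{-1/K}$. The series in $M_r$ is geometric, so $M_r\le C_{r,\epsilon}(1+\|z\|)^\epsilon$. Hence $Q$ is tempered smooth. ∎

## D Finite smoothness and examples

### D.1 Perturbations of the softmax

The softmax has a bounded holomorphic extension to $\|\mathrm{Im}\,z\|\le\pi/3$, because there $\mathrm{Re}\sum_je^{z(j)}\ge\frac12\sum_j|e^{z(j)}|$. By Cauchy's estimates it is uniformly Gevrey of order 1. The Hessian form of its potential is the variance under $Q(z)$, so that potential is stable.

Let $\chi$ be a smooth, compactly supported function of the differences $z(j)-z(n)$, equal to 1 near zero. For $f\in C^2(\mathbb R)$, define
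$$\Phi_f(z)=\log\sum_je^{z(j)}+\epsilon\,\chi(z)f(z(1)-z(2)).\tag{8}$$
The Hessians of both summands annihilate the all-ones vector. On the support of $\chi$, the first is uniformly positive definite on the orthogonal complement of that vector. For small $\epsilon>0$, the Hessian of $\Phi_f$ is therefore between $0.9$ and $1.1$ times that of the first summand. So $\Phi_f$ is a stable potential.

### D.2 Proof of Theorem 3.3

For the upper bound, use Lemma 4.5 with $\sigma=1$ and $\eta=c\Lambda^{-1}T^{-1/(2k+2)}$.

For the lower bound, use (8) with
$$f(s)=\sum_{i\ge1}i^{-2}\,2^{-(k+1)i}\cos(2^is).$$
This function is $C^{k+1}$, so $Q$ has $k$ bounded continuous derivatives. Put $q(s)=Q_1(se_1)$ and $h=\pi2^{-l}$, for a large integer $l$. Estimating each summand by its size or by its $(k+1)$th derivative gives
$$\|\Delta_h^{k+1}q\|_\mu\le Ch^{k+1}+C\sum_ii^{-2}2^{-ki}\min\{1,(2^ih)^{k+1}\}\le C\,l^{-2}2^{-kl}.\tag{9}$$

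On a fixed neighborhood of 0, we have $\Delta_h^{k+2}q=\epsilon\,\Delta_h^{k+2}f'+O(h^{k+2})$. Integrate this against $\beta(s)\sin(2^ls)$, where $\beta$ is a fixed smooth bump of integral 1 supported in that neighborhood.

The operator $\Delta_h$ multiplies the $l$th summand of $f'$ by $-2$. That summand therefore contributes at least $c\,l^{-2}2^{-kl}$ in absolute value. Every other frequency differs from $2^l$ by at least $2^{l-1}$. Since the Fourier transform of $\beta$ decays faster than any power, the other summands together contribute $O(2^{-(k+2)l})$. By Cauchy–Schwarz,
$$\|\Delta_h^{k+2}q\|_\mu\ge c\,l^{-2}2^{-kl}.\tag{10}$$

Fix any $\eta$, and let $Y=R_\eta^\circ(k+2+m_0,T)$ with $T$ large. We may assume $Y\le T^{1/4}$, so that $1/\eta\le CY$ by Lemma B.1. Choose $l$ with $h\in(c'\eta/2,\,c'\eta]$, for a small constant $c'$. Then $l=O(\log T)$.

Apply Lemma 4.6 with $a=0$, $v=e_1$ and $K=k+2$. By (9) and (10), its first term can be absorbed on the left. This leaves
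$$\frac{\eta^{2k}}{\log^4T}\le C\,\frac{Y+\log^2T}{\eta T}.$$
Using $1/\eta\le CY$ again, we obtain $(Y+\log^2T)^{2k+2}\ge cT/\log^4T$, which implies the claim. ∎

### D.3 Proof of Corollary 3.4

**1.** The softmax was treated in Section D.1. For the regularizer $-\alpha^{-1}\sum_jx(j)^\alpha$, put $\beta=1/(1-\alpha)$. Then $Q_j(z)=g_j^{-\beta}$, where $g_j=\nu(z)-z(j)$ and $\nu(z)$ is determined by $\sum_jg_j^{-\beta}=1$. Thus every $g_j\ge1$, and $\min_jg_j\le n^{1/\beta}$.

The function $\sum_j(g_j+\delta-w(j))^{-\beta}$ is holomorphic and uniformly bounded for complex $|\delta|,\|w\|\le1/4$. Its $\delta$-derivative at the origin is bounded away from zero, uniformly in $z$. The implicit function theorem therefore extends $Q$ to a bounded holomorphic map on a polydisc of fixed radius around each real point. So $Q$ is uniformly Gevrey of order 1.

Differentiation gives $|v|_z^2=\min_b\sum_j\beta g_j^{-\beta-1}(v(j)-b)^2$. Since $\nu$ is 1-Lipschitz, each $\log g_j$ is 2-Lipschitz, and $\Phi$ is stable. Theorem 3.2(2) applies.

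**2.** For a perturbation, $Q$ is the convolution of a bounded function with the reflected noise density. For the Gaussian density, derivatives of order $r$ have $L^1$ norm at most $C^rr!$. Theorem 3.2(1) applies with $\sigma=1$.

**3.** Both densities have bounded variation, so $Q$ is Lipschitz and $\Phi$ is a potential.

For noise uniform on $[0,1]$, we have $Q_1(se_1)=\max(1+s,0)^n/n$ for $s\le0$. This is not smooth at $s=-1$.

For standard exponential noise, $Q_1(se_1)$ equals $e^s/n$ for $s\le0$ and a polynomial in $e^{-s}$ for $s\ge0$. These are different entire functions, so their derivatives at 0 cannot all agree. In both cases Theorem 3.1(2) applies.

**4.** In (8), take $f(s)=\exp(-s^{-1/(\sigma-1)})$ for $s>0$ and $f(s)=0$ otherwise. This standard function is Gevrey of order $\sigma$, and of no smaller order near 0. Choose $\chi$ to be Gevrey of order $\sigma$ as well. Parts 2 and 3 of Theorem 3.2 give the two assertions. ∎
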